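# How Long Does Reconstruction Take? A Sharp Threshold for Asynchronous Decentralised Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised learning, users repeatedly learn the sum of their neighbours' private values, and colluders may combine these sums to reconstruct an individual value. Dekker, Erkin, and Conti proved that high girth rules out such attacks by small coalitions. In their asynchronous model, however, even a large coalition must collect its equations while honest users keep replacing the unknowns.

We ask how long the coalition must wait, and find a sharp threshold. Suppose that users sum at rate $\lambda$ and update at rate 1, that every honest user has at most $d$ adversarial neighbours, and that every adversary has at least $(1+\varepsilon)\lambda d$ honest neighbours. For large $d$ and girth $g$, we prove that no value is reconstructed for $\exp(d^{\Omega(g)})$ rounds, up to a factor polynomial in the network size. This holds for coalitions of any size, and the doubly exponential dependence on $g$ is optimal.

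On the other side of the threshold, a constant number of rounds exposes almost every user of a random high-girth network. When users sum and update equally often, the threshold in regular networks is a local honest majority.

## 1 Introduction

Decentralised learning lets users train a shared model by talking only to their neighbours in a peer-to-peer network. Privacy-preserving summation hides the individual contributions to each exchange. It does not hide what follows from several exchanges together: colluders with overlapping neighbourhoods obtain a linear system, which may determine someone's private value.

Dekker, Erkin, and Conti [4] formalised this attack for users who wake up at random times and whose values change. They proved that, trivial attacks aside, $k$ adversaries never succeed if the girth exceeds $2k$. This guarantee has a limited reach. A network of $M$ users with minimum degree three has girth $O(\log M)$, so only logarithmically many adversaries are covered.

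For vulnerable networks, they measured the duration of the attack by simulation, cutting off runs after 250 rounds, and observed that frequent updates slow it down. We ask what law governs this duration. An attack that needs exponentially many rounds is harmless to a protocol that runs for polynomially many.

Counting suggests an answer. If every honest user has $d$ adversarial neighbours and every adversary has $r$ honest neighbours, then the coalition gains $\lambda d/r$ equations per new unknown. Counting proves nothing in either direction, though. A system with few equations may determine one unknown, and a system with many may be redundant.

In this work, we show that $\lambda d=r$ is nevertheless the threshold, once degrees and girth are large enough.

- If $r\geq(1+\varepsilon)\lambda d$, then $k$ adversaries with $n$ honest neighbours reconstruct any value by time $T$ with probability at most $kn(T+1)\exp(-d^{\Omega(g)})$ (Theorem 2). Girth $O(\log\log M)$ thus gives superpolynomial protection, even against a constant fraction of all users.
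- If $r\leq(1-\varepsilon)\lambda d$, then after constantly many rounds the coalition can compute almost all the sums it would have seen by summing at every instant (Theorem 3).
- In Erdős–Rényi networks with a few users removed, the duration of the attack jumps from $\exp(M^{\Omega(1)})$ to $O(1)$ rounds as $\lambda$ crosses the threshold (Theorem 4).

Section 2 reviews related work, and Section 3 fixes the model. Section 4 proves a stability theorem for randomly timed linear constraints. Section 5 derives both sides of the threshold from it. Section 6 concludes.

## 2 Related Work

We know of no earlier analysis of the duration of this attack beyond the simulations in [4]. Our question comes from the privacy literature, and our tools mostly from coding theory.

### 2.1 Reconstruction Attacks

Our model is that of Dekker et al. [4], who later studied how to raise girth while preserving convergence speed [5]. Pasquini et al. [14] circumvent secure aggregation by differencing colluders' aggregates. Yu et al. [18] use lattice methods to attack aggregates with hidden weights. They work with synchronous rounds, and note that solving for *all* honest states requires at least as many adversaries as honest users. We must exclude the recovery of even one value, from all rounds combined.

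El Mrini et al. [6] reconstruct values by exploiting the known update rule of gossip averaging. Such knowledge lies outside the model of [4], and outside ours.

### 2.2 Iterative Decoding

We analyse a peeling procedure by density evolution [15]. It reaches the counting bound because the start of the protocol acts as a boundary. This is the threshold saturation mechanism of Kudekar et al. [11]. The closest use of it is by Sandgren et al. [16], who find such a boundary effect in asynchronous coded slotted ALOHA and compute its thresholds numerically. Doubly exponential decay of decoding errors on trees is also classical [12]. Here we need a bound for every graph of given degrees and girth, over times far longer than a tree approximation lasts.

For that step we trace errors back through time, following Toom [17] and Fawzi et al. [10], and extract a witness of intermediate size, following Aizenman and Lebowitz [1]. The rank argument in Theorem 3 is a form of the area theorem [13].

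## 3 Preliminaries

Section 3.1 gives a lemma on girth, and Section 3.2 describes the model. We write $\partial v$ for the set of neighbours of $v$, and $x_+=\max(x,0)$.

### 3.1 Graphs of High Girth

In a graph of high girth, few nodes can reach a small set in many different directions. The proof uses the entropy argument of Alon, Hoory, and Linial [2].

**Lemma 1.** *Let $X,Y$ be sets of nodes in a graph of girth at least $g\geq4$, and let $b\geq8$. Suppose that each $x\in X$ starts $b$ paths that have distinct first edges, have length between 1 and $R$, and end in $Y$. If $bR|X|<(b/2)^{g/(16R)}$, then $|X|\leq4|Y|/b$.*

*Proof.* Suppose $|Y|<b|X|/4$. The union of the paths has at most $bR|X|$ edges, and its leaves lie in $Y$. In this union,
$$\sum_{x\in X}(\deg x-2)_+-\#\text{leaves}\ \geq\ (b-2)|X|-|Y|\ \geq\ b|X|/2.$$
Deleting a leaf or an isolated node never decreases the left side. We therefore reach a nonempty subgraph $(V',E')$ of minimum degree at least two in which $\sum_{x\in X}(\deg x-2)_+\geq b|X|/2$.

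The uniform distribution on directed edges is stationary for the non-backtracking random walk on this subgraph. By convexity of $u\log(1+u)$, the walk's entropy per step is
$$\frac1{2|E'|}\sum_{v\in V'}\deg v\,\log(\deg v-1)\geq\frac{|X|(b/2)\log(b/2)}{2bR|X|}=\frac{\log(b/2)}{4R}.$$
Given the first edge, the next $\lceil g/2\rceil-1\geq g/4$ steps are determined by their endpoint. Hence $(b/2)^{g/(16R)}\leq|V'|\leq|E'|\leq bR|X|$, a contradiction. ∎

### 3.2 Assumptions and Notation

**3.2.1 Network and adversaries.** The network is a static undirected graph. Adversaries follow the protocol, pool their observations, and have no auxiliary knowledge. They can subtract their own values from every sum, so we discard adversaries without honest neighbours. Let $C$ be the remaining $k$ adversaries and $N$ their $n$ honest neighbours. The *view* $H$ is the bipartite graph of edges between $C$ and $N$. Its girth is at least that of the network.

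**3.2.2 Time model.** Users have independent Poisson clocks [3]. Each honest user updates at rate 1, and each adversary learns the sum of its neighbours' current values at rate $\lambda\in(0,1]$. Update times are public. We call one unit of time a *round*.

The model of [4] is the case $\lambda=1$. Smaller $\lambda$ describes a protocol in which a user who wakes up always updates, but requests a sum only with probability $\lambda$.

**3.2.3 Adversarial knowledge.** Each value held by an honest user is a separate real unknown. The 0/1 matrix $A_T$ has a column for each value held during $[0,T]$ and a row for each summation in that period. A value is *exposed* by time $T$ if its unit vector lies in the row space of $A_T$. This is a partial solution in the sense of [4]. We write $\tau$ for the first time at which any value is exposed.

## 4 Trajectories under Randomly Timed Constraints

Section 4.1 introduces trajectories and states our stability theorem. Section 4.2 sets up certificates that a trajectory is zero. Sections 4.3 and 4.4 analyse these certificates over one step and over many steps.

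### 4.1 Introduction to Trajectories

*A small example.* Three adversaries on a six-cycle observe $\theta_1+\theta_2$, then $\theta_1+\theta_3$, and then $\theta_2+\theta_3$. The weights $(-1,1,1)$ give $2\theta_3$. If the first user updates between the first two summations, nothing is exposed.

Think of each adversary as keeping a running total of the weights it has used. Whenever a user other than the victim updates, the totals of that user's neighbours must add up to zero, since the old value can never be cancelled later. We now formalise this constraint.

**Definition 1 (System).** An *$(a,d,r)$-system*, with integers $d^{3/4}\leq r\leq d^2$, is a finite bipartite graph on *variables* $P$ and *checks* $Q$. Every variable has at least $r$ neighbours, and every check has at most $d$. Nodes tick according to independent Poisson clocks, variables at rate $1/d$ and checks at rate at least $a/r$.

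**Definition 2 (Trajectory).** A *trajectory* on $[0,T]$ is a right-continuous map $z:[0,T]\to\mathbb R^P$ such that

- $z(0)=0$,
- $z_p$ changes only when $p$ ticks, and
- $\sum_{p\in\partial q}z_p(t)=0$ whenever check $q$ ticks at time $t$.

It *escapes* if $z(T)\neq0$ and $\sum_{p\in\partial q}z_p(T)=0$ for every $q\in Q$.

**Theorem 1.** *For all $a>1$ and $\gamma>0$, there are $\alpha,K,g_0,d_0>0$ with $\alpha g_0\geq1/2$ such that the following holds. Take an $(a,d,r)$-system with $d\geq d_0$ and girth at least $g\geq g_0$. Let $T\geq0$ and $\mathcal E=|P|(T+1)\exp(-2d^{\alpha g})$.*

1. *The probability that some trajectory on $[0,T]$ escapes is at most $\mathcal E$.*
2. *For each $p\in P$ and $0\leq t\leq T-K$, the probability that some trajectory on $[0,T]$ has $z_p(t)\neq0$ is at most $\gamma/d+\mathcal E$.*

The rest of this section proves Theorem 1. Discarding ticks of checks only adds trajectories, so we assume that checks tick at rate exactly $a/r$.

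### 4.2 Certifying Zeros

We begin with the recursion that will bound our failure probabilities. It is the reason that $a>1$ suffices.

**Lemma 2.** *For $a>1$ there are $\delta\in(0,1/3)$ and $\kappa>0$ with the following property. Let $h(x)=(e^{-x}-3\delta)_+$. For any $K>0$, define functions on $[0,2K]$ by*
$$f_0=1,\qquad F_i(u)=\int_0^uf_i,\qquad f_{i+1}(s)=\exp\Big(-a\int_s^{2K}h(F_i(u))\,du\Big).$$
*Then $h(F_\ell(2K))\geq\kappa$ for some $\ell$.*

*Proof.* Choose $x_*$ with $a(1-e^{-x_*})>1$. Choose $\delta$ so small that $\kappa:=h(x_*)>0$ and $a\int_0^{x_*}h>1$.

The recursion is monotone and $f_1\leq f_0$, so the $f_i$ decrease to a fixed point $f$ with integral $F$. Differentiating gives $f'=a\,h(F)F'$. Therefore
$$1\geq f(2K)-f(0)=a\int_0^{F(2K)}h(x)\,dx.$$
Thus $F(2K)<x_*$, and so $F_\ell(2K)<x_*$ for some $\ell$. ∎

*Constants.* Since $\delta$ and $\kappa$ do not depend on $K$, we can fix $K\geq1$ such that $\eta:=2e^{-\kappa K/2}$ satisfies
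$$\eta\leq1/16,\qquad\eta K\leq\min(\delta^2/256,\ \gamma/4).\tag{1}$$
Take $\ell$ from Lemma 2, and put $L=4\ell+6$, $\alpha=1/(400L)$, and $g_0=200L$. From now on, $d$ is sufficiently large in terms of these constants, and
$$b=\lceil d^{1/5}\rceil,\qquad m=\lceil\log_2(2\sqrt d/\delta)\rceil,\qquad S=\lceil d^{\alpha g}\rceil.$$

*Branches.* For each variable $p$, fix a set $\Gamma(p)$ of $r$ neighbours, and split it into halves $\Gamma^0(p)$ and $\Gamma^1(p)$ whose sizes differ by at most one. A *route* is a path that leaves each variable $p$ through $\Gamma(p)$. For $q\in\Gamma(p)$, the *branch* $B(p,q)$ consists of the nodes other than $p$ on routes of length at most $L$ that begin with $p,q$. By the girth assumption, the branches of $p$ are disjoint trees.

*Certificates.* Let $t_j=jK$, and let $\mathcal F_j$ be generated by all ticks up to $t_j$. For each edge $pq$ we define an event $Z_j(p,q)$ that certifies $z_p(t_j)=0$ without using $q$. Let $Z_0(p,q)$ always hold. Given the events $Z_j$, define the following for times in the window $(t_j,t_{j+2}]$.

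- Variable $p$ is *$0$-clear at $u$ without $q$* if $Z_j(p,q)$ holds and $p$ does not tick in $(t_j,u]$.
- Check $q$ is *$i$-free for $p$ at $u$* if every $p'\in\partial q\setminus\{p\}$ is $i$-clear at $u$ without $q$.
- Variable $p$ is *$(i+1)$-clear at $u$ without $q$* if it is $0$-clear, or if some $q'\in\Gamma(p)\setminus\{q\}$ ticks at a time $u'$ in the window while $i$-free for $p$, and no tick of $p$ lies in $(\min(u,u'),\max(u,u')]$.

Let $R_j(p,q)$ be the event that, during $(t_{j+1},t_{j+2}]$, variable $p$ does not tick and some check in $\Gamma^{j\bmod2}(p)\setminus\{q\}$ ticks while $\ell$-free for $p$. Set
$$Z_{j+1}(p,q)=R_j(p,q)\ \cup\ \big(Z_j(p,q)\cap\{p\text{ does not tick in }(t_j,t_{j+1}]\}\big).\tag{2}$$

**Property 1 (Soundness).** If $Z_j(p,q)$ holds, every trajectory on $[0,t_{j+1}]$ has $z_p(t_j)=0$.

This follows by induction on $j$ and $i$. A clear variable is zero, and a free check that ticks forces its remaining neighbour to be zero.

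**Property 2 (Locality).** We have $Z_j(p,q)\in\mathcal F_{j+1}$. Given $\mathcal F_j$, each event below depends only on ticks after $t_j$ of nodes on routes from $p$ that do not begin with $q$:

- $Z_j(p,q)$, with routes of length at most $2\ell+2$ that begin in $\Gamma^{(j-1)\bmod2}(p)$;
- $p$ being $i$-clear without $q$, for $i\leq\ell$, with routes of length at most $2i+2\ell+2$;
- $R_j(p,q)$, with routes of length at most $4\ell+4$ that begin in $\Gamma^{j\bmod2}(p)$.

For the first item, unfold (2) once and note that all events $Z_{j-1}$ lie in $\mathcal F_j$. The other two follow from the first by unfolding the definitions.

### 4.3 Progress in One Step

Certificates look ahead in time, so we track their conditional probabilities. Define
$$\varphi_j(p,q)=\Pr(\neg Z_j(p,q)\mid\mathcal F_j),\qquad w_j(p,q)=\sum_{p'\in\partial q\setminus\{p\}}\varphi_j(p',q),$$
$$\Phi_j(p)=\frac1r\sum_{q\in\Gamma(p)}\sqrt{w_j(p,q)}.$$
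Then $w_j\leq d$, $\Phi_j\leq\sqrt d$, and $\Phi_0=0$. We call $p$ *heavy* at step $j$ if $\Phi_j(p)>\delta$.

**Lemma 3.** *Let $p_0q_0$ be an edge. Suppose that no variable on a route of length at most $2\ell$ from $p_0$ avoiding $q_0$, including $p_0$ itself, is heavy at step $j$. Then*
$$\Pr(\neg Z_{j+1}(p_0,q_0)\mid\mathcal F_j)\leq\eta\,\big(\varphi_j(p_0,q_0)+K/d\big).$$

*Proof.* Condition on $\mathcal F_j$, and shift time so that $t_j=0$. The routes of length at most $4\ell+4$ from $p_0$ avoiding $q_0$ form a rooted tree. Below, "clear" and "free" refer to a node's parent. By Property 2, events concerning disjoint subtrees are independent.

Call a variable *$i$-stuck at $u$* if it ticks in $(0,u]$ and is not $i$-clear at $u$. We claim that, for $i\leq\ell$, every variable at depth at most $2(\ell-i)+2$ satisfies
$$\Pr(i\text{-stuck at }u)\leq F_i(u)/d+2K^2/d^2.\tag{3}$$
For $i=0$ this holds because $F_0(u)=u$. Assume (3) for $i$, and let $p$ have depth at most $2(\ell-i)$.

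(a) *Children are often free.* A child $q$ of $p$ is $i$-free at $u$ unless one of its children $p'$ is $i$-stuck or fails $Z_j(p',q)$. The probability $\pi_q(u)$ that it is $i$-free therefore satisfies
$$\pi_q(u)\geq\Big(1-\frac{F_i(u)}d-\frac{2K^2}{d^2}\Big)^d-\min(1,w_j(p,q))\geq e^{-F_i(u)}-\sqrt{w_j(p,q)}-O(1/d).$$
Since $p$ is not heavy, summing over its children gives
$$\frac{e^{-2aK/r}}r\sum_q\pi_q(u)\geq h(F_i(u)).\tag{4}$$
Summing over the children in just one half of $\Gamma(p)$ gives at least $h(F_i(u))/2$. The allowance $3\delta$ in $h$ covers the loss, which is at most $2\delta+o(1)$ in both cases.

(b) *Some free child ticks.* Whether $q$ is free is independent of its own clock. The probability that $q$ ticks exactly once in the window, after time $s$ and while $i$-free, is thus
$$\frac ar\,e^{-2aK/r}\int_s^{2K}\pi_q(u)\,du.$$
By (4) and independence, the probability that no child ticks in $(s,2K]$ while $i$-free is at most $f_{i+1}(s)$. For the children in one half, it is at most $f_{i+1}(s)^{1/2}$.

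(c) *Close the induction.* The probability that $p$ ticks twice or more in the window is at most $2K^2/d^2$. If it ticks only once, at $s\leq u$, then any later tick of an $i$-free child makes it $(i+1)$-clear at $u$. Its clock is independent of those events. Integrating over $s$ proves (3) for $i+1$.

(d) *Certify the root.* Apply (b) with $p=p_0$, $i=\ell$, and $s=K$. By Lemma 2,
$$\Pr(\neg R_j(p_0,q_0))\leq K/d+e^{-\kappa K/2}\leq\eta.$$
The second event in (2) fails with probability at most $\varphi_j(p_0,q_0)+K/d$. The two events in (2) use different halves of $\Gamma(p_0)$, and use the clock of $p_0$ on the disjoint intervals $(K,2K]$ and $(0,K]$. They are therefore independent. ∎

Call a branch *spoiled* at step $j$ if it contains a heavy variable. For an unspoiled branch $B(p,q)$, Lemma 3 gives $\mathbb E[w_{j+1}(p,q)\mid\mathcal F_j]\leq\eta(w_j(p,q)+K)$. Jensen's inequality and (1) then give
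$$2\,\mathbb E\Big[\sqrt{w_{j+1}(p,q)}\ \Big|\ \mathcal F_j\Big]\leq\tfrac12\sqrt{w_j(p,q)}+\delta/8.\tag{5}$$

### 4.4 Stability over Many Steps

Heavy variables do appear in a long run. We show that they are very unlikely to sustain one another.

Call the pair $(p,j+1)$ a *shock* if $\Phi_{j+1}(p)>\Phi_j(p)/2+\delta/4$. Since $\Phi_0=0$ and $2^{-m}\sqrt d\leq\delta/2$, we have the following.

**Property 3.** If $p$ is heavy at step $j$, then $(p,i)$ is a shock for some $j-m<i\leq j$.

We assign at most $b+1$ *causes* to each shock $(p,j+1)$, breaking ties by a fixed rule. Select $b$ branches of $p$ that are spoiled at step $j$, or all of them if there are fewer. In each, take a heavy variable, and make its shock from Property 3 a cause. If $p$ itself has shocks at steps in $(j-m,j]$, make the latest one a cause too. The *history* of a shock consists of that shock, its causes, their causes, and so on.

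**Lemma 4.** *For any $(p_0,j_0)$ and $1\leq x\leq(b+1)S$, the probability that $(p_0,j_0)$ is a shock with a history of size $x$ is at most $e^{-bx/4}$.*

*Proof.* Fix a deterministic set $\mathcal X$ of $x$ pairs. We bound the probability that it is a history, and then sum over $\mathcal X$.

For $(p,j+1)\in\mathcal X$, call its branch $B(p,q)$ *crowded* if some path of length at most $2L$ begins with $p,q$ and ends at a variable $p'$ such that $(p',i)\in\mathcal X$ for some $j-m<i\leq j+1$. Call an element *isolated* if it has fewer than $b$ crowded branches. These notions do not depend on the clocks.

(a) *At least half the elements are isolated.* For each step $j+1$, apply Lemma 1 with $R=2L$. Let $X$ hold the variables of the non-isolated elements at that step, and $Y$ those of all elements at steps in $(j-m,j+1]$. The size condition holds because
$$2bL(b+1)S\leq d^{1/2+\alpha g}\leq d^{g/(200L)}<(b/2)^{g/(32L)}.$$
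Each element contributes to $Y$ for at most $m+1$ steps. Hence at most $4(m+1)x/b\leq x/2$ elements are not isolated.

(b) *Uncrowded branches at the same step are disjoint.* Suppose $v\in B(p,q)\cap B(p',q')$ with $p\neq p'$. The two routes to $v$ together have at most $2L$ edges, so they form a tree. One of $p,p'$ is a leaf of this tree, say $p$. The tree path from $p$ to $p'$ then begins with $q$, so $B(p,q)$ is crowded.

(c) *Large deviations are unlikely.* For a branch $B(p,q)$ of $(p,j+1)$, let
$$W=\sqrt{w_{j+1}(p,q)/d}\in[0,1],\qquad\xi=W-2\,\mathbb E[W\mid\mathcal F_j].$$
Since $e^W\leq1+2W$, we have $\mathbb E[e^\xi\mid\mathcal F_j]\leq1$. By Property 2, given $\mathcal F_j$, the value $\xi$ depends only on ticks inside $B(p,q)$ during $(t_j,t_{j+1}]$.

Let $\Xi$ be the sum of $\xi$ over all uncrowded branches of isolated elements. By (b), terms at the same step are conditionally independent. Conditioning step by step gives $\mathbb Ee^\Xi\leq1$.

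(d) *A history forces a large deviation.* Suppose $\mathcal X$ is a history. Every branch selected to supply a cause is crowded. So an isolated element $(p,j+1)$ has fewer than $b$ spoiled branches, all of them are crowded, and (5) applies to its uncrowded branches.

Since this element is a shock, $\sum_{q\in\Gamma(p)}\sqrt{w_{j+1}(p,q)}>r\Phi_j(p)/2+\delta r/4$. Crowded branches contribute at most $b\sqrt d$ to this sum. Subtracting (5), the uncrowded branches have
$$\sum\xi\geq\frac{\delta r}{8\sqrt d}-b\geq b,$$
where we used $r\geq d^{3/4}$. By (a), $\Xi\geq bx/2$. By (c), this has probability at most $e^{-bx/2}$.

(e) *Count the candidates.* The causes of a pair come from a deterministic list of at most $2m(rd)^{L/2}\leq d^{2L}=:\Delta$ pairs. A $\Delta$-ary tree has at most $(e\Delta)^x$ rooted subtrees of size $x$, so this also bounds the number of possible histories of $(p_0,j_0)$. Finally, $(e\Delta)^xe^{-bx/2}\leq e^{-bx/4}$. ∎

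*Proof of Theorem 1.* Consider an earliest shock whose history has size at least $S$. Its causes have histories smaller than $S$, so its own has size at most $(b+1)S$. By Lemma 4,
$$\Pr(\text{some shock up to step }J\text{ has a history of size}\geq S)\leq2|P|Je^{-bS/4}.\tag{6}$$

*Part 1.* Suppose $z$ escapes. Keeping $z$ constant after $T$ gives a trajectory, whatever the later ticks are. Choose $p$ with $z_p(T)\neq0$. Every $q\in\Gamma(p)$ has another neighbour $p'$ with $z_{p'}(T)\neq0$.

For $t_j\geq T$, Property 1 shows that $Z_j(p',q)$ fails for every continuation of the clocks, so $\varphi_j(p',q)=1$. Thus $p$ is heavy at every step from $\lceil T/K\rceil$ on. By Property 3, its shocks recur with gaps of at most $m$, and each is a cause of the next. Some history therefore reaches size $S$ by step $T+1+mS$. By (6), this has probability at most $\mathcal E$.

*Part 2.* Start the clocks less than $K$ time units earlier, and extend trajectories by zero, so that $t=t_j$ for some $j\leq T$. Fix $q\in\partial p$, and let $u_i=\Pr(\neg Z_i(p,q))$.

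If the hypothesis of Lemma 3 fails at a step $i<j$, then one of at most $\Delta$ given pairs is a shock. We bound histories smaller than $S$ by Lemma 4, and the others by (6), to get
$$u_{i+1}\leq\eta(u_i+K/d)+2\Delta e^{-b/4}+2|P|Te^{-bS/4}.$$
Since $u_0=0$, it follows from (1) that
$$u_j\leq2\eta K/d+4\Delta e^{-b/4}+4|P|Te^{-bS/4}\leq\gamma/d+\mathcal E.$$
Property 1 completes the proof. ∎

## 5 Asynchrony as a Reconstruction Countermeasure

We apply Theorem 1 twice. In Section 5.1 the adversaries are the variables, which gives privacy. In Section 5.2 the honest users are the variables, which gives leakage. Section 5.3 shows that the two results meet in random networks.

### 5.1 Privacy below the Threshold

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $\lambda\in(0,1]$, there are $\alpha,g_0,d_0>0$ such that the following holds for $d\geq d_0$ and $g\geq g_0$. Suppose the view has girth at least $g$, every honest user has at most $d$ adversarial neighbours, and every adversary in $C$ has at least $(1+\varepsilon)\lambda d$ honest neighbours. Then, for all $T\geq0$,*
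$$\Pr(\tau\leq T)\leq kn(T+1)\exp(-d^{\alpha g}).$$

*Proof.* Suppose $yA_T$ is the unit vector of a value of user $v_*$. For $c\in C$, let $z_c(t)$ be the total weight that $y$ gives to the summations of $c$ up to time $t$.

If $v$ updates at time $t$, then $\sum_{c\in\partial v}z_c(t)$ is the sum of the entries of $yA_T$ over the values that $v$ held before $t$. Likewise, $\sum_{c\in\partial v}z_c(T)$ is the sum over all values of $v$. Both are zero for $v\neq v_*$. For $v_*$ the latter is 1, so $z(T)\neq0$. Thus $z$ is an escaping trajectory on $H-v_*$, with variables $C$ and checks $N\setminus\{v_*\}$.

Multiply all times by $\lambda d$. For large $d$, the graph $H-v_*$ is then an $(a,d,r)$-system with $a=1+\varepsilon/2$ and $r=\lceil(1+\varepsilon)\lambda d\rceil-1$. Theorem 1 and a union bound over $v_*$ give
$$\Pr(\tau\leq T)\leq nk(\lambda dT+1)\exp(-2d^{\alpha g}).$$
The claim follows because $d\leq\exp(d^{\alpha g})$. ∎

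Taking $d=\lfloor D/2\rfloor$ gives the following statement in the model of [4].

**Corollary 1.** *Let $\lambda=1$, and let $D$ and $g$ be large in terms of $\varepsilon$. Consider a $D$-regular network of $M$ users with girth at least $g$, in which each user has at most $(1/2-\varepsilon)D$ adversarial neighbours. Then $\Pr(\tau\leq T)\leq M^2(T+1)\exp(-D^{\Omega(g)})$.*

These hypotheses do not make reconstruction impossible. In fact, Theorem 2 is optimal up to the value of $\alpha$.

**Proposition 1.** *For fixed $\varepsilon,\lambda$ and all large $d,g$, some view satisfies the hypotheses of Theorem 2 and has $kn\leq d^{O(g)}$ and $\mathbb E\tau\leq\exp(d^{O(g)})$.*

*Proof.* Let $r=\lceil(1+\varepsilon)\lambda d\rceil$. There is an $r$-regular graph of girth at least $g$ on $r^{O(g)}$ nodes [8]. Make the nodes of its bipartite double cover adversaries. Subdivide each edge with an honest user, and attach one more honest user $v_*$ to a single adversary.

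In any given round, with probability $e^{-n}(1-e^{-\lambda})^k\geq\exp(-d^{O(g)})$, no honest user updates and every adversary sums. Adding the sums of one side and subtracting those of the other then exposes $v_*$. Rounds are independent, which gives the bound on $\mathbb E\tau$. ∎

### 5.2 Leakage above the Threshold

Call $(c,t)\in C\times[0,T]$ *known* if the row that $c$ would obtain by summing at time $t$ lies in the row space of $A_T$. The coalition can compute this sum, although it never requested it.

**Theorem 3.** *For all $\varepsilon,\gamma\in(0,1)$ and $\lambda\in(0,1]$, there are $\alpha,g_0,d_0>0$ such that the following holds for $d\geq d_0$ and $g\geq g_0$. Suppose the view has girth at least $g$, every user in $N$ has at least $d$ adversarial neighbours, and every adversary has at most $(1-\varepsilon)\lambda d$ honest neighbours. Then, for $T>0$, a uniformly random $(c,t)\in C\times[0,T]$ is unknown with probability at most*
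$$\gamma+\frac3{\varepsilon T}+n(T+1)\exp(-d^{\alpha g}).$$

*Proof.* Let $U(\mu)$ be this probability when the summation rate is $\mu$. Let $U_0(\mu)$ be the same probability when the unit vectors of the $n$ initial values are added as rows. Both are nonincreasing in $\mu$. Put $\lambda'=(1-\varepsilon/2)\lambda$.

(a) *Reveal the initial values.* A kernel vector of the enlarged matrix assigns a number to each value. These numbers start at zero, change only at updates, and cancel in every summation. They therefore form a trajectory with variables $N$ and checks $C$. If $(c,t)$ is unknown, some such trajectory is nonzero at a neighbour of $c$ at time $t$.

Let $d'=\lfloor(1-\varepsilon)\lambda d\rfloor$, and multiply all times by $d'$. At summation rate $\lambda'$, we obtain an $(a,d',d)$-system with $a=(1-\varepsilon/2)/(1-\varepsilon)$. Apply Theorem 1, calling its exponent $\alpha'$, to the at most $d'$ neighbours of $c$. Allowing for the last $K$ time units, we get
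$$U_0(\lambda')\leq\frac K{d'T}+\gamma+d'n(d'T+1)e^{-2(d')^{\alpha'g}}\leq\frac1T+\gamma+n(T+1)e^{-d^{\alpha'g/2}}.$$

(b) *Hide them again.* Let $\rho(\mu)$ and $\rho_0(\mu)$ be the expected ranks of the original and enlarged matrices. Raising $\mu$ adds summations at uniformly random pairs $(c,t)$, with intensity $kT$. An added summation raises the rank exactly when its pair was unknown. Hence $\rho'=kTU$ and $\rho_0'=kTU_0$. Since $0\leq\rho_0-\rho\leq n$,
$$(\lambda-\lambda')\big(U(\lambda)-U_0(\lambda')\big)\leq\int_{\lambda'}^\lambda(U-U_0)\,d\mu\leq\frac n{kT}.$$
Counting edges gives $n\leq\lambda k$, so $U(\lambda)\leq U_0(\lambda')+2/(\varepsilon T)$. Combine this with (a), and take $\alpha=\alpha'/2$. ∎

### 5.3 The Threshold in Random Networks

Whether known sums reveal individual values depends on the topology. We show that they do in random networks, so that the same network exhibits both regimes.

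**Theorem 4.** *Let $\beta\in(1/2,1)$, $\lambda\in(0,1]$, and $\gamma\in(0,1)$. There are $\alpha,T_0>0$ such that the following holds for every sufficiently large $D$ and all $M$ sufficiently large in terms of $D$. In the Erdős–Rényi graph $G(M,D/M)$, let $\lceil\beta M\rceil$ fixed users be adversaries. With probability at least $1-\gamma$, we can delete at most $\gamma M$ users so that everyone remaining has $(1\pm\gamma)\beta D$ adversarial and $(1\pm\gamma)(1-\beta)D$ honest neighbours, and:*

1. *One simultaneous summation by all adversaries exposes all but $\gamma M$ honest users.*
2. *If $\lambda\beta<1-\beta$, then $\Pr(\tau\leq\exp(M^\alpha))\leq\exp(-M^\alpha)$.*
3. *If $\lambda\beta>1-\beta$, then with probability at least $1-\gamma$ over the clocks and a uniform $t\in[0,T_0]$, all but $\gamma M$ of the honest values held at time $t$ are exposed by time $T_0$.*

*Proof.* Let $\sigma=(2\beta-1)/3$. Let $B$ be the biadjacency matrix between all adversaries (rows) and all honest users (columns). It has at least $3\sigma M$ more rows than columns. The *support* of a subspace is the set of coordinates on which it is not identically zero. A coordinate outside the support of a kernel has its unit vector in the row space.

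(a) *Most sums determine most values.* We claim that, with probability $1-o(1)$, deleting any set of at most $2\sigma M$ rows leaves a kernel whose support has size at most $\gamma M$.

Fix a vector with more than $\gamma M$ nonzero entries. Generate a row by marking each coordinate with probability $2D/M$, and keeping each mark with probability $1/2$. Suppose $I$ nonzero coordinates are marked. Erdős's Littlewood–Offord inequality [7] bounds the probability that the row is orthogonal to the vector by $2^{-I}\binom I{\lfloor I/2\rfloor}\leq(I+1)^{-1/2}$. Since $I$ is binomial, $\mathbb E[1/(I+1)]\leq1/(2\gamma D)$. The overall probability is thus at most $(2\gamma D)^{-1/2}$.

Now fix the deleted set, and reveal the other rows one at a time. While the kernel's support exceeds $\gamma M$, it contains such a vector, so the next row fails to lower its dimension with probability at most $(2\gamma D)^{-1/2}$. If the final support exceeds $\gamma M$, at least $\sigma M$ rows have failed in this way. A union bound over the deleted and the failing rows gives probability at most $4^M(2\gamma D)^{-\sigma M/2}$, which is $o(1)$ for large $D$.

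(b) *Prune the graph.* Let $g=\lfloor\log M/(2\log D)\rfloor$, and fix a small $\zeta\in(0,\gamma)$. Let $X_0$ contain the users on cycles shorter than $g$. Also include those whose number of adversarial or honest neighbours is not within a factor $1\pm\zeta/2$ of $\beta D$ or $(1-\beta)D$, respectively.

Cycle counting and Chernoff's bound give $\mathbb E|X_0|\leq\sqrt M+e^{-\Omega(D)}M\leq M/D^5$. So $|X_0|\leq M/D^4$ with probability at least $1-1/D$. Moreover, the probability that some $x\leq2M/D^4$ users span at least $2x$ edges is at most
$$\sum_{1\leq x\leq2M/D^4}\Big(\frac{e^3D^2x}{16M}\Big)^x=o(1).$$

Delete $X_0$, and then repeatedly delete any user with at least five deleted neighbours. After $|X_0|\geq1$ further deletions, $2|X_0|$ users would span at least $5|X_0|$ edges, which we have just excluded. So at most $2M/D^4\leq\min(\gamma,\sigma)M$ users are deleted.

Each remaining user loses at most four neighbours, and so has both degrees within a factor $1\pm\zeta$ of their targets. The girth is at least $g$. Deleting columns preserves the conclusion of (a), since kernel vectors extend by zeros. This proves part 1, even if a further $\sigma M$ adversaries contribute no sum.

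(c) *Apply both theorems.* For small enough $\zeta$ and $\varepsilon$, the pruned network satisfies Theorem 2 if $\lambda\beta<1-\beta$, and Theorem 3 if $\lambda\beta>1-\beta$. In both cases $d\geq\beta D/2$, so $d^g\geq M^{1/4}$. Part 2 follows after decreasing $\alpha$.

For part 3, choose the parameters of Theorem 3 and $T=T_0$ so that its bound is at most $\gamma\sigma$ for large $M$. By Markov's inequality, with probability at least $1-\gamma$, at most $\sigma M$ adversaries $c$ have $(c,t)$ unknown. By (a) and (b), the known sums determine all but $\gamma M$ of the values held at time $t$. ∎

**Remark 1.** Taking $\lambda=1$ and $\beta$ slightly above $1/2$ gives nearly regular networks of logarithmic girth in which a slight local majority of adversaries succeeds in constantly many rounds. For every $\lambda$, taking $\beta$ slightly above $1/(1+\lambda)$ shows that the factor $1+\varepsilon$ in Theorem 2 cannot be replaced by $1-\varepsilon$.

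## 6 Conclusion

We studied how long a passive coalition needs to reconstruct changing private values from neighbourhood sums. At large degree and girth, the answer turns on whether unknowns or equations arrive faster locally. In the first case, the waiting time is doubly exponential in the girth. In the second, asynchrony hides almost none of the sums. In a regular network, requesting a sum on a fraction $\lambda$ of wake-ups therefore withstands any local adversarial share bounded below $1/(1+\lambda)$.

Our constants are large and unoptimised, so the theorems make no prediction for the small networks simulated in [4]. We also inherit the limits of that model. The guarantee concerns exact recovery of individual values, and does not protect linear relations between them. It does not cover adversaries who know the update rule or the initial values, or who choose their own summation times. The duration of the attack exactly at the threshold, and the location of the threshold at small degrees, remain open.
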